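\documentclass[10pt]{siamltex}
\usepackage{amssymb,amsmath,latexsym,cite,a4wide}
\usepackage{algorithm}

\newtheorem{assum}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ek}{\mathbb{E}_k}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}

\title{TRish under the strong growth and Polyak--{\L}ojasiewicz conditions:
convergence for every ratio and a sharp exponential barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stochastic optimization method TRish when the objective is smooth and satisfies the
Polyak--{\L}ojasiewicz condition with constant $\mu$, and the stochastic gradients are unbiased and
satisfy the strong growth condition. The known proofs of convergence to the optimal value restrict
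the ratio $\gamma_1/\gamma_2$ of the two normalization parameters. We show that, for small constant
stepsizes $\alpha$, convergence holds for every ratio, and we determine its cost. As $\alpha\to0$,
the number of iterations is at most $\exp((\Lambda+o(1))/(\alpha\gamma_1\mu))$, where the constant
$\Lambda$ is defined by a moment problem. No smaller constant is valid for all condition numbers,
even for finite sums in two variables with convex average. We find exactly when $\Lambda>0$. In that
case TRish behaves like simulated annealing: stepsizes $c/\ln k$ give almost sure convergence if
$c\gamma_1\mu>\Lambda$ and can fail if $c\gamma_1\mu<\Lambda$. Moreover, the best constant stepsize
has worst-case complexity exponential in the condition number.
\end{abstract}

\section{Introduction}
The TRust-region-ish (TRish) algorithm of Curtis, Scheinberg and Shi \cite{CSS} is a stochastic
first-order method for problems such as
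\begin{equation}\label{eq:problem}
\min_{x\in\R^n}F(x)=\frac1N\sum_{i=1}^N F_i(x).
\end{equation}
It takes a normalized step when the norm of the stochastic gradient $g_k$ lies in
$[1/\gamma_1,1/\gamma_2]$, and a Stochastic Gradient (SG) step otherwise. The ratio
$\kappa=\gamma_1/\gamma_2>1$ measures how far the method is from SG.

Bellavia, Morini and Rebegoldi \cite{BMR} analyze TRish under the strong growth condition
$\Ek[\|g_k\|^2]\le M\|\nabla F(x_k)\|^2$, which follows from the exact adaptive sampling tests of
\cite{BBN}. Their Theorem 2.3 states that, for small constant stepsizes, the expected optimality gap
vanishes under the Polyak--{\L}ojasiewicz (PL) condition, and the expected average square norm of the
gradient vanishes for general functions. It requires $\kappa^{-2}>1-1/(4M)$. The corresponding
requirement in \cite{CSS} is $\kappa<\sqrt M/(\sqrt M-1)$. For the test parameters used in
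\cite{BMR}, these conditions imply $\kappa<1.004$ and $\kappa<1.21$, whereas the experiments use
ratios from $2$ to $64$. With constant parameters, the results that allow any ratio
\cite[Theorem 2.2]{BMR}, \cite{CS} assume bounded variance and only reach a neighbourhood of
stationarity.

An example shows what happens for large ratios. Let $F_1(x)=\frac52x^2$ and
$F_2(x)=F_3(x)=-\frac12x^2$, so that $F(x)=\frac12x^2$ and single samples give $M=9$. Let
$\gamma_1=1$ and $\gamma_2=1/10$. On $[1,2]$ every step is normalized, and the iterate moves away
from the minimizer with probability $2/3$. An attempt to cross this interval succeeds with probability
of order $2^{-1/\alpha}$, where $\alpha$ is the stepsize. Thus the normalization creates a barrier,
and only the noise can carry the iterates across it.

In this paper we determine the worst case of this phenomenon. We define a constant $\Lambda\ge0$,
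depending only on $\kappa$ and on the noise condition, and prove the following for $L$-smooth
functions and unbiased stochastic gradients satisfying strong growth.
\begin{enumerate}
\item Under the PL condition with constant $\mu$, the expected optimality gap converges linearly to
zero for \emph{every} ratio if $\alpha\le\gamma_2/(2\gamma_1^2LM)$. As $\alpha\to0$, the time scale
is at most $\exp((\Lambda+o(1))/(\alpha\gamma_1\mu))$ (Theorem \ref{thm:upper}).
\item No smaller constant than $\Lambda$ is valid for all $L$, even for finite sums in $\R^2$ with
convex $F$ (Theorem \ref{thm:lower}).
\item Under the PL condition, nonincreasing stepsizes $\alpha_k\to0$ give almost sure convergence if
$\limsup_k\alpha_k\gamma_1\mu\ln k>\Lambda$, and can fail if this limit is smaller than $\Lambda$
(Theorem \ref{thm:schedule}). If $\Lambda>0$, the best constant stepsize has worst-case complexity
$\exp(\Theta(L/\mu))$ (Corollary \ref{cor:tuning}).
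\item When strong growth is the only noise condition, $\Lambda>0$ exactly when
$(\gamma_1-\gamma_2)\sqrt{M-1}>\gamma_1+\gamma_2$, and $\Lambda$ grows like an explicit multiple of
$\ln M$ (Theorem \ref{thm:value}). Beyond this threshold, the conclusion of \cite[Theorem 2.3]{BMR}
for general functions is false (Theorem \ref{thm:general}).
\end{enumerate}

The bias caused by rescaling a stochastic gradient is well known, see \cite[Example 2.1]{CSS} for
normalization and \cite{CWH,KHS} for clipping. Faw et al.\ \cite{FRCS} show that such methods can
fail under large multiplicative noise. Lobanov and Koloskova \cite{LK} prove that clipped SG
converges under strong growth when the batch is large enough to give $M\le1+1/72$. These works either
keep the bias small or exhibit its effect. They do not address convergence in spite of an expected
step that points uphill.

Exponential escape times are classical for small random perturbations of dynamical systems \cite{FW},
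and were obtained for SG with light-tailed noise in \cite{AIMM}. The logarithmic threshold is the
analogue of Hajek's theorem on simulated annealing \cite{Hajek}. In \cite{AIMM,Hajek} the barriers
come from the landscape of the objective. Here every stationary point is a global minimizer, the
barrier is created by the algorithm, and the bound is uniform over a class of noise laws with only
two moments.

Section \ref{sec2} recalls TRish, defines $\Lambda$ and proves convergence. Section \ref{sec3} gives
the matching lower bound and its consequences for the stepsize. Section \ref{sec4} evaluates
$\Lambda$ and discusses adaptive sampling. Section \ref{sec5} contains some conclusions.

{\bf Notation.} We write $\Ek$ for the expectation conditioned on the history up to $x_k$, $\E_P$ for
the expectation under a law $P$, and $\|\cdot\|$ for the Euclidean norm. We set $t^+=\max\{t,0\}$ and
$t^-=(-t)^+$.

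\section{The algorithm and convergence results}\label{sec2}
Let
$$
\omega(r)=\min\{1,\max\{1/\kappa,1/r\}\}\quad (r>0),\qquad \omega(0)=1 .
$$
With this function, the three cases of the TRish step take a single form.

\begin{algorithm}[h!]
\caption{{\bf TRish}}
\vspace{2mm}
\noindent Given $x_0\in\R^n$, stepsizes $\alpha_k>0$ and $0<\gamma_2<\gamma_1$, for $k=0,1,\dots$
\begin{enumerate}
\item draw a stochastic gradient $g_k$ at $x_k$;
\item set $x_{k+1}=x_k-\alpha_k\gamma_1\,\omega(\gamma_1\|g_k\|)\,g_k$.
\end{enumerate}
\end{algorithm}

Our assumptions are those of \cite{BMR}.

\begin{assum}\label{H1}
$F$ has a finite infimum $F_*$, and $\nabla F$ is Lipschitz continuous with constant $L$.
\end{assum}

\begin{assum}\label{H2}
For some $\mu\in(0,L]$ and all $x$, $\|\nabla F(x)\|^2\ge2\mu(F(x)-F_*)$.
\end{assum}

We write $\Delta_k=F(x_k)-F_*$ and $m_k=\|\nabla F(x_k)\|$. Assumption \ref{H1} implies
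$m_k^2\le2L\Delta_k$. When $m_k>0$, we describe $g_k$ by
$$
\xi_k=\frac{g_k^T\nabla F(x_k)}{m_k^2},\qquad
\zeta_k=\frac{\|g_k-\xi_k\nabla F(x_k)\|}{m_k}.
$$

\begin{assum}\label{H3}
For all $k$, $\Ek[g_k]=\nabla F(x_k)$, and $g_k=0$ if $m_k=0$. Furthermore, one of the following two
conditions is fixed and holds whenever $m_k>0$:
\begin{eqnarray}
& &\Ek[\xi_k^2+\zeta_k^2]\le M,\qquad\text{with }M>1,\label{eq:growth}\\
& &\Ek[(\xi_k-1)^2]\le\theta^2\ \text{ and }\ \Ek[\zeta_k^2]\le\nu^2,\qquad\text{with }\theta,\nu>0.
\label{eq:tests}
\end{eqnarray}
\end{assum}

Condition \eqref{eq:growth} is strong growth. Condition \eqref{eq:tests} consists of the exact inner
product and orthogonality tests of \cite{BBN}. It implies \eqref{eq:growth} with $M=1+\theta^2+\nu^2$,
and $M$ denotes this number when \eqref{eq:tests} is used.

Let $\cP$ be the set of laws of pairs $(\xi,\zeta)\in\R^2$ that satisfy $\E[\xi]=1$ and the moment
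bounds of the chosen condition. For $m\ge0$, we set
$$
\rho=\sqrt{\xi^2+\zeta^2},\qquad Y_m=\omega(m\rho)\,\xi .
$$
Replacing $(F,g_k,\gamma_1,\gamma_2)$ with $(\gamma_1F,\gamma_1g_k,1,1/\kappa)$ multiplies $L$ and
$\mu$ by $\gamma_1$ and leaves the iterates unchanged. Hence \emph{we take $\gamma_1=1$ in all
proofs}. The Descent Lemma then gives
\begin{equation}\label{eq:descent}
\Delta_{k+1}\le\Delta_k-\alpha_km_k^2\left(Y_{m_k}-\tfrac12\alpha_kL\rho^2\right),
\end{equation}
where $Y_{m_k}$ and $\rho$ are evaluated at $(\xi_k,\zeta_k)$. So $Y_m$ measures the first-order
progress at a point where the gradient has norm $m$.

The constant that governs our results is defined by
\begin{eqnarray}
h(m)&=&\inf\left\{\lambda>0:\ \E_P[e^{\lambda m^2Y_m}]\ge1\ \text{ for all }P\in\cP\right\},
\qquad m>0,\label{eq:h}\\
H(s)&=&\sup\{h(m):\ m>0,\ m^2\ge s\},\qquad
\Lambda=\frac12\int_0^\infty H(s)\,ds.\label{eq:Lambda}
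\end{eqnarray}
The function $h$ is a worst-case version of the Cram\'er--Lundberg exponent of a random walk
\cite{AA}. The supremum in $H$ runs over the gradient norms that the PL condition allows at the level
$2\mu(F-F_*)=s$.

We will use the quantity
$$
\Gamma(\lambda,m,P)=\E_P\left[\int_0^{Y_m}e^{\lambda m^2t}\,dt\right].
$$
It equals $\E_P[Y_m]$ if $\lambda m=0$, and $(\E_P[e^{\lambda m^2Y_m}]-1)/(\lambda m^2)$ otherwise.
For $m>0$ it is increasing in $\lambda$, strictly where finite. Therefore
\begin{equation}\label{eq:strict}
\lambda>h(m)\quad\Longrightarrow\quad\Gamma(\lambda,m,P)>0\ \text{ for all }P\in\cP .
\end{equation}
Since second moments are bounded on $\cP$, this set is weakly compact and $\rho$ is uniformly
integrable on it. We also use Richter's theorem \cite{Richter}: given a law and finitely many
integrable functions, there is a finitely supported law under which these functions have the same
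expectations.

The first lemma shows that $\Lambda$ is finite and says when it vanishes.

\begin{lem}\label{lem:h}
For all $m>0$ and $P\in\cP$,
\begin{equation}\label{eq:mean}
\E_P[Y_m]\ge\max\left\{\frac1\kappa-\frac{\kappa-1}{\kappa m},\ 1-mM\right\},\qquad
h(m)\le\frac12(\kappa-1)^2M.
\end{equation}
Moreover, $h(m)=0$ for $m\ge\kappa-1$, and $\Lambda<\infty$. Finally, $\Lambda>0$ if and only if
$\E_P[Y_m]<0$ for some $m>0$ and $P\in\cP$.
\end{lem}

{\bf Proof.}
We have $0\le(\omega(r)-1/\kappa)r\le1-1/\kappa$ for all $r\ge0$, and $|\xi|\le\rho$. Hence
$Y_m\ge\xi/\kappa-(1-1/\kappa)/m$, which gives the first bound on the mean. Next, let
$A=\{m\rho>1,\ \xi>0\}$ and $y=\E_P[\xi1_A]$. Then
\begin{equation}\label{eq:A}
P(A)\le Mm^2,\qquad Y_m\ge\xi-(1-1/\kappa)\xi1_A,\qquad Y_m\ge\xi/\kappa\ \text{ on }A.
\end{equation}
The second bound on the mean follows from $y\le\E_P[m\rho^2]\le mM$.

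By \eqref{eq:A} and the Cauchy--Schwarz inequality, $\E_P[(Y_m^+)^2]\ge y^2/(\kappa^2Mm^2)$. Using
$e^u\ge1+u+\frac12(u^+)^2$, we get for $\lambda>0$
$$
\Gamma(\lambda,m,P)\ge1-\frac{\kappa-1}{\kappa}\,y+\frac{\lambda y^2}{2\kappa^2M}.
$$
For $\lambda=\frac12(\kappa-1)^2M$ the right-hand side is a square, which proves the bound on $h$.

If $\E_P[Y_m]\ge0$ for all $P$, then $h(m)=0$ by Jensen's inequality. This is the case for
$m\ge\kappa-1$, so $H$ is bounded and vanishes on $[(\kappa-1)^2,\infty)$. If instead $\E_P[Y_m]<0$,
Richter's theorem allows us to take $P$ finitely supported. Then $\Gamma(\lambda,m,P)<0$ for all small
$\lambda>0$, so $h(m)>0$ and $\Lambda\ge\frac12m^2h(m)>0$. $\Box$
\vskip 5pt

When $\Lambda>0$, the gap $\Delta_k$ can increase in expectation. We therefore measure progress by a
concave function of the gap. We use the scale function of a one-dimensional diffusion; similar
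functions are used in \cite{Eberle} to obtain contraction rates. Given a bounded measurable
$\psi:\R\to\R$ and $\tau>0$, let
\begin{equation}\label{eq:U}
\Phi(v)=\frac12\int_0^v\psi(t)\,dt,\qquad U_\tau(v)=\int_0^ve^{-\Phi(t)/\tau}\,dt .
\end{equation}
A change of variables gives the identity
\begin{equation}\label{eq:identity}
U_\tau(v)-U_\tau(v-2\tau m^2d)=2\tau m^2U_\tau'(v)\,Q(\tau,v,m,d),
\end{equation}
where
$$
Q(\tau,v,m,d)=\int_0^d\exp\left(m^2\int_0^t\psi(v-2\tau m^2u)\,du\right)dt .
$$
If $\psi\ge0$, then $Q\ge d$. If $\psi$ is continuous, then $Q$ is continuous in all its arguments,
including at $\tau=0$, and
\begin{equation}\label{eq:limit}
\E_P[Q(0,v,m,Y_m)]=\Gamma(\psi(v),m,P).
\end{equation}
In the proofs we write $v_k=2\mu\Delta_k$ and $\tau_k=\alpha_k\mu$.

\begin{lem}\label{lem:lyap}
Let $\gamma_1=1$ and let Assumptions \ref{H1}, \ref{H2} and \ref{H3} hold. Suppose that either
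\begin{enumerate}
\item $B=6\kappa^4M$ and $a=1/(2\kappa M)$, or
\item $B>\Lambda$, and $a>0$ is small enough in terms of $\kappa$, $\cP$ and $B$ only.
\end{enumerate}
Then there are functions $U_\tau$ on $[0,\infty)$, nondecreasing with respect to $\tau>0$, such that
$e^{-B/\tau}v\le U_\tau(v)\le v$ and, whenever $\alpha_kL\le a$,
\begin{equation}\label{eq:contraction}
\Ek[U_{\tau_k}(v_{k+1})]\le\left(1-e^{-B/\tau_k}\right)U_{\tau_k}(v_k).
\end{equation}
\end{lem}

{\bf Proof.}
In both cases we take $a\le1/(2\kappa M)$ and write $D=Y_m-\frac12\sigma\rho^2$. We will find
$B_0<B$, $c>0$ and $\psi\ge0$, with $\int_0^\infty\psi\le2B_0$, such that
\begin{equation}\label{eq:goal}
\E_P[Q(\tau,v,m,D)]\ge c\qquad
\text{for all }P\in\cP,\ m>0,\ 0\le v\le m^2,\ 0<\tau\le\sigma\le a .
\end{equation}
Suppose this is done. The functions \eqref{eq:U} are nondecreasing in $\tau$ and satisfy
$e^{-B_0/\tau}\le U_\tau'\le1$ on $[0,\infty)$. If $m_k=0$, then $v_{k+1}=v_k=0$. Otherwise we apply
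\eqref{eq:descent}, \eqref{eq:identity} and \eqref{eq:goal} with $\tau=\tau_k$ and $\sigma=\alpha_kL$.
Since $m_k^2\ge v_k\ge U_\tau(v_k)$, we obtain
$$
\Ek[U_\tau(v_{k+1})]\le U_\tau(v_k)-2c\tau m_k^2U_\tau'(v_k)
\le\left(1-2c\tau e^{-B_0/\tau}\right)U_\tau(v_k).
$$
This gives \eqref{eq:contraction}, provided that
\begin{equation}\label{eq:absorb}
2c\tau\ge e^{-(B-B_0)/\tau}\qquad\text{for }0<\tau\le a.
\end{equation}

For $m\ge2\kappa$ and any $\psi\ge0$, inequality \eqref{eq:mean} gives
$\E_P[Q]\ge\E_P[D]\ge\frac1{2\kappa}-\frac12\sigma M\ge\frac1{4\kappa}$. It remains to prove
\eqref{eq:goal} for $m<2\kappa$.

1. Let $\psi=2\kappa^2M$ on $(-\infty,4\kappa^2]$ and $\psi=0$ elsewhere, and let $B_0=4\kappa^4M$.
Since $v<4\kappa^2$, we have $Q\ge D+\kappa^2Mm^2(D^+)^2$. Take $A$ and $y$ as in \eqref{eq:A}, and
let $u=(y-\frac14)^+$. From $\frac12\sigma M\le\frac1{4\kappa}$ we get $\E_P[D]\ge\frac12-u$ and
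$\E_P[D^+1_A]\ge u/\kappa$. The Cauchy--Schwarz inequality then yields
$$
\E_P[Q]\ge\tfrac12-u+u^2\ge\tfrac14 .
$$
So \eqref{eq:goal} holds with $c=1/(4\kappa)$. Inequality \eqref{eq:absorb} follows from
$\tau/(2\kappa)\ge e^{-2\kappa/\tau}$.

2. Fix $B_0\in(\Lambda,B)$ and let
$$
\psi(v)=\frac1\eta\int_{v-\eta}^vH(s)\,ds+\eta e^{-|v|}.
$$
Since $H$ is bounded and nonincreasing, $\psi$ is continuous and $\psi>H$. Also,
$\int_0^\infty\psi\le2\Lambda+\eta H(0)+\eta\le2B_0$ for small $\eta>0$.

Suppose that \eqref{eq:goal} fails for all $a,c>0$. Then there are $\tau_j\le\sigma_j\to0$,
$0\le v_j\le m_j^2<4\kappa^2$ and $P_j\in\cP$ such that the corresponding random variables $Q_j$
satisfy $\limsup_j\E[Q_j]\le0$. Passing to a subsequence, $v_j\to v$, $m_j\to m$, and
$P_j\to P\in\cP$ weakly. By Skorokhod's representation, we may assume that the underlying pairs
$(\xi_j,\zeta_j)$ converge almost surely.

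The variables $Q_j+\rho_j+\frac12\sigma_j\rho_j^2$ are nonnegative and converge to
$Q(0,v,m,Y_m)+\rho$. Moreover, $\E[\rho_j]\to\E_P[\rho]$ and $\sigma_j\E[\rho_j^2]\to0$. Fatou's
lemma and \eqref{eq:limit} give
$$
\liminf_j\E[Q_j]\ge\Gamma(\psi(v),m,P).
$$
If $m=0$, the right-hand side equals $1$. If $m>0$, then $\psi(v)>H(v)\ge h(m)$ because $v\le m^2$,
and the right-hand side is positive by \eqref{eq:strict}. This contradiction proves \eqref{eq:goal}.
Finally, \eqref{eq:absorb} holds after reducing $a$. $\Box$
\vskip 5pt

\begin{thm}\label{thm:upper}
Let Assumptions \ref{H1}, \ref{H2} and \ref{H3} hold, let $\gamma_1>\gamma_2>0$ be arbitrary, and let
$\alpha_k=\alpha$. Then, for all $k$,
\begin{equation}\label{eq:upper}
\E[\Delta_k]\le Te^{-k/T}\Delta_0,\qquad T=\exp\left(\frac{B}{\alpha\gamma_1\mu}\right),
\end{equation}
in each of the following cases:
\begin{enumerate}
\item $B=6\kappa^4M$ and $\alpha\le\gamma_2/(2\gamma_1^2LM)$;
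\item $B>\Lambda$ and $\alpha\le a/(\gamma_1L)$, where $a>0$ depends only on $\kappa$, $\cP$ and $B$.
\end{enumerate}
\end{thm}

{\bf Proof.}
With $\tau=\alpha\mu$, Lemma \ref{lem:lyap} gives
$\E[v_k]\le T\,\E[U_\tau(v_k)]\le T(1-1/T)^kv_0$. $\Box$
\vskip 5pt

Thus the conclusion $\E[\Delta_k]\to0$ of \cite[Theorem 2.3]{BMR} needs no restriction on
$\gamma_1/\gamma_2$. Item 1 provides an explicit range of stepsizes, and Item 2 provides the exponent
that we now show to be sharp.

\section{Lower bounds and the choice of the stepsize}\label{sec3}
In the following construction $F$ is convex, but its components are not.

\begin{thm}\label{thm:lower}
Let $0<B<\Lambda$. There are $C,\bar\tau>0$ and $\delta\in(0,1)$, depending only on $\kappa$, $\cP$
and $B$, with the following property. For all $\gamma_1,\mu>0$ there are a problem \eqref{eq:problem}
on $\R^2$ and a point $x_0$ with $\Delta_0>0$ such that:
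\begin{enumerate}
\item the functions $F_i$ are smooth with Lipschitz gradients, and one of them is identically zero;
\item $F$ is convex and satisfies Assumptions \ref{H1} and \ref{H2} with $L=C\mu$;
\item $g_k=\nabla F_{i_k}(x_k)$, with independent uniform indices $i_k$, satisfies Assumption \ref{H3};
\item for all nonincreasing stepsizes with $\alpha_0\gamma_1\mu\le\bar\tau$, and all $K\ge1$,
\begin{equation}\label{eq:lower}
\Prob\left(\min_{k\le K}\Delta_k\le\delta\Delta_0\right)\le
\sum_{k=0}^{K-1}\exp\left(-\frac{B}{\alpha_k\gamma_1\mu}\right).
\end{equation}
\end{enumerate}
\end{thm}

{\bf Proof.}
It suffices to treat $\gamma_1=\mu=1$, since the functions $\mu^{-1}F_i(\mu x)$ then cover any $\mu$.
Thus $\tau_k=\alpha_k$. Fix $B'\in(B,\Lambda)$.

\emph{Step 1: the gradient norms.}
Taking a lower Riemann sum for $H$, we find $0=s_0<s_1<\dots<s_J$ and pairs $(m_j,\lambda_j)$,
$1\le j\le J$, such that
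$$
m_j^2\ge s_j,\qquad0<\lambda_j<h(m_j),\qquad\sum_{j=1}^J\lambda_j(s_j-s_{j-1})>2B'.
$$
In this proof the symbols $m_j$ denote these fixed numbers. We may assume $m_1\le\dots\le m_J$.
Indeed, replace the $j$-th pair by the pair with the largest $\lambda_i$ among those with
$m_i^2\ge s_j$, breaking ties by a fixed order. No $\lambda_j$ decreases, and the selected pair
changes with $j$ only when its $m_i^2$ falls below $s_j$.

\emph{Step 2: the noise laws.}
By \eqref{eq:h}, there is $P_j\in\cP$ with $\Gamma(\lambda_j,m_j,P_j)<0$. By Richter's theorem we may
take $P_j$ finitely supported. Mixing in a small point mass at $(1,0)$ makes the second moment bounds
strict. All the required inequalities are now strict, so they survive small changes of the atoms and
weights.

For a large $N_0$, we may therefore take each $P_j$ uniform on $N_0$ points $(\xi_{ij},\zeta_{ij})$,
not necessarily distinct, with
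$$
(\xi_{1j},\zeta_{1j})=(-1,0),\qquad(\xi_{2j},\zeta_{2j})=(0,0).
$$
To do so, round the weights to multiples of $1/N_0$, insert these two points, and shift the other
$\xi_{ij}$ by $O(1/N_0)$ to restore the mean. We set $\lambda_0=\kappa\ln(2N_0)/m_1^2$.

\emph{Step 3: the potential.}
For small $\eta>0$, let $I_j=[s_{j-1}+\eta,s_j-\eta]$. Choose a continuous
$\psi:\R\to[-\lambda_0,\max_{j\ge1}\lambda_j]$ such that
\begin{itemize}
\item $\psi=0$ on $(-\infty,2\eta]$ and $\psi\ge0$ on $[2\eta,3\eta]$;
\item $\psi\le\lambda_j$ on $I_j$, with equality on $[s_{j-1}+3\eta,s_j-3\eta]$;
\item $\psi=-\lambda_0$ on the gaps between consecutive intervals $I_j$.
\end{itemize}
The part of $[0,s_J]$ outside the intervals $[s_{j-1}+3\eta,s_j-3\eta]$ has length $6J\eta$, and
$\lambda_0$ does not depend on $\eta$. Hence we can fix $\eta$ so small that the function $\Phi$ of
\eqref{eq:U} satisfies
\begin{equation}\label{eq:Phi}
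\Phi=0\ \text{ on }(-\infty,2\eta],\qquad\Phi\ge0\ \text{ on }[0,s_J],\qquad
\Phi\ge B'\ \text{ on }[s_J-2\eta,s_J].
\end{equation}

\emph{Step 4: the finite sum.}
Choose a smooth nondecreasing $q:[0,\infty)\to[0,\infty)$ such that $q(v)\ge v$ everywhere, $q=m_j^2$
on $I_j$, and $q(v)$ is proportional to $v$ near $0$ and near $\infty$. This is possible because
$m_j^2\ge s_j$. Let $C=\sup q'$, so that $q(v)\le Cv$.

Let $f$ be the even function with $f(0)=0$ and $f'(t)=\sqrt{q(2f(t))}>0$ for $t>0$. It is quadratic
near $0$ and smooth, and $f''=q'(2f)\in[0,C]$. Writing $x=(t,y)$, we set $F(x)=f(t)$. At the level
$v=2F(x)$ the square norm of the gradient is $q(v)\ge v$, which proves Item 2.

Next, choose smooth functions $(\xi^i(v),\zeta^i(v))$, $1\le i\le N_0$, equal to
$(\xi_{ij},\zeta_{ij})$ on $I_j$. On the gaps, interpolate by convex combinations with weights
independent of $i$. Below $I_1$ and above $I_J$, keep $\xi^i$ constant and damp $\zeta^i$ by a cutoff,
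so that it vanishes near $0$ and near $\infty$. The moment constraints are convex. Hence the uniform
law on these $N_0$ points belongs to $\cP$, with a margin in the second moment bounds that is uniform
in $v$.

For an integer $R>2$, let $\chi$ be a smooth $1$-periodic function with $|\chi|\le1$ and $|\chi'|\le1$,
such that $|\chi'|=1$ outside two intervals per period, each shorter than $1/R$. For $i\le N_0$ and
$1\le r\le R$, define the $N=2N_0R$ components
$$
F_{i,r,\pm}(t,y)=\int_0^t\xi^i(2f(u))f'(u)\,du\ \pm\ \frac1R\,b_i(t)\,\chi\left(Ry+\frac rR\right),
\qquad b_i(t)=\zeta^i(2f(t))f'(t).
$$
Their average is $F$. The functions $b_i$ are smooth, with compact support not containing $0$, and
$F_{2,r,\pm}\equiv0$. This proves Item 1. All the component gradients vanish at $t=0$, and for $t\ne0$
$$
\nabla F_{i,r,\pm}(t,y)=f'(t)\left(\xi^i+O(1/R),\ \pm\zeta^i\chi'(Ry+r/R)\right),
$$
uniformly in $(t,y)$. Thus Item 3 holds for large $R$.

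Let $P_x$ be the law of $(\xi_k,\zeta_k)$ given $x_k=x$. Let $v=2F(x)$ and $m=\sqrt{q(v)}$. We claim
that, for large $R$, there is $c>0$ such that
\begin{equation}\label{eq:uphill}
\Gamma(\psi(v),m,P_x)\le-c\qquad\text{whenever }\eta\le v\le s_J-\eta .
\end{equation}
At most two of the $R$ numbers $\chi'(Ry+r/R)$ differ from $\pm1$, and $Y_m$ is even in $\zeta$.
So, for $v\in I_j$, the left-hand side is at most
$\Gamma(\lambda_j,m_j,P_x)=\Gamma(\lambda_j,m_j,P_j)+O(1/R)$. If $v$ lies in a gap, then
$m_1\le m\le m_J$, and the components with $i=1$ give $Y_m\le-1/\kappa$ with probability $1/N_0$.
Hence $\E_{P_x}[e^{-\lambda_0m^2Y_m}]\ge2$ and $\Gamma(-\lambda_0,m,P_x)\le-1/(\lambda_0m_J^2)$. This
proves \eqref{eq:uphill}, and we fix $R$.

\emph{Step 5: the crossing probability.}
Define
$$
W_\tau(v)=U_\tau(s_J)-U_\tau(\min\{v,s_J\})=\int_{\min\{v,s_J\}}^{s_J}e^{-\Phi(t)/\tau}\,dt .
$$
By \eqref{eq:Phi}, $W_\tau(v)$ is nonnegative, nonincreasing in $v$ and nondecreasing in $\tau$.
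Moreover, $W_\tau(v)\ge\eta$ for $v\le\eta$.

Consider an iteration with $v_k>\eta$, and write $\tau=\tau_k$ and $m=\sqrt{q(v_k)}$. The convexity
of $F$ gives $v_{k+1}\ge v_k-2\tau m^2Y_m$. Since $Y_m$ is uniformly bounded and $m^2\le Cv_k$, a
small $\bar\tau$ ensures $|2\tau m^2Y_m|\le\eta v_k/s_J$. There are two cases.

If $v_k\le s_J-\eta$, then $v_k-2\tau m^2Y_m\le s_J$, and \eqref{eq:identity} gives
$$
\Ek[W_\tau(v_{k+1})]-W_\tau(v_k)\le2\tau m^2U_\tau'(v_k)\,\Ek[Q(\tau,v_k,m,Y_m)].
$$
The arguments of $Q$ lie in a fixed compact set. By uniform continuity, \eqref{eq:limit} and
\eqref{eq:uphill}, the right-hand side is negative if $\bar\tau$ is small.

If $v_k>s_J-\eta$, then $v_{k+1}\ge s_J-2\eta$. By \eqref{eq:Phi},
$W_\tau(v_{k+1})\le2\eta e^{-B'/\tau}\le\eta e^{-B/\tau}$ if $\bar\tau$ is small.

Since $\tau_{k+1}\le\tau_k$, in both cases
$$
\Ek[W_{\tau_{k+1}}(v_{k+1})]\le W_{\tau_k}(v_k)+\eta e^{-B/\tau_k}.
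$$
Choose $x_0$ with $v_0=s_J$, so that $W_{\tau_0}(v_0)=0$. Let $k_*$ be the first index with
$v_k\le\eta$. Stopping at $\min\{k_*,K\}$ yields
$\eta\,\Prob(k_*\le K)\le\eta\sum_{k<K}e^{-B/\tau_k}$. This is \eqref{eq:lower} with
$\delta=\eta/s_J$. $\Box$
\vskip 5pt

For a constant stepsize, \eqref{eq:lower} shows that, with probability at least $1/2$, the gap stays
above $\delta\Delta_0$ for $\frac12\exp(B/(\alpha\gamma_1\mu))$ iterations. Hence Item 2 of Theorem
\ref{thm:upper} is false for every $B<\Lambda$. The problem does not depend on $\alpha$, but its
condition number $C$ depends on $B$.

The same constant determines how fast the stepsizes may decrease.

\begin{thm}\label{thm:schedule}
Let $\mu>0$, let $\{\alpha_k\}$ be nonincreasing with $\alpha_k\to0$, and let
$\ell=\limsup_{k\to\infty}\alpha_k\gamma_1\mu\ln k$.
\begin{enumerate}
\item If $\ell>\Lambda$, then $\Delta_k\to0$ almost surely whenever Assumptions \ref{H1}, \ref{H2} and
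\ref{H3} hold.
\item If $\ell<\Lambda$, there is a problem \eqref{eq:problem} with convex $F$, satisfying these
assumptions, for which $\inf_k\Delta_k>0$ with positive probability.
\end{enumerate}
\end{thm}

{\bf Proof.}
1. Fix $\Lambda<B<\ell'<\ell$, take $a$ from Lemma \ref{lem:lyap}, and choose $k_0$ with
$\alpha_{k_0}L\le\min\{a,1/M\}$. By \eqref{eq:descent} and $m_k^2\le2L\Delta_k$, the expectation
$\E[v_{k_0}]$ is finite. There are infinitely many $K$ with $\tau_K\ln K\ge\ell'$. For such $K>k_0$,
Lemma \ref{lem:lyap} and the inequality $U_{\tau_{k+1}}\le U_{\tau_k}$ give
$$
\E[v_K]\le e^{B/\tau_K}\prod_{k=k_0}^{K-1}\left(1-e^{-B/\tau_k}\right)\E[v_{k_0}]
\le K^{B/\ell'}\exp\left(-(K-k_0)K^{-B/\ell'}\right)\E[v_{k_0}].
$$
Hence $\E[\Delta_K]\to0$ along a subsequence.

Let $\bar\Delta=1/(8LM^2)$. If $k\ge k_0$ and $\Delta_k\le\bar\Delta$, then $m_k\le1/(2M)$, and
\eqref{eq:descent} and \eqref{eq:mean} give $\Ek[\Delta_{k+1}]\le\Delta_k$. Therefore
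$\min\{\Delta_k,\bar\Delta\}$ is a bounded supermartingale for $k\ge k_0$. It converges almost surely,
and its limit has expectation zero.

2. Fix $B\in(\ell,\Lambda)$ and take the problem of Theorem \ref{thm:lower}. The series
$\sum_ke^{-B/\tau_k}$ converges. Choose $k_0$ such that $\tau_{k_0}\le\bar\tau$ and
$\sum_{k\ge k_0}e^{-B/\tau_k}\le1/2$. With positive probability, the first $k_0$ samples select the
zero component, so that $x_{k_0}=x_0$. Given this event, \eqref{eq:lower} shows that
$\Delta_k>\delta\Delta_0$ for all $k$ with probability at least $1/2$. $\Box$
\vskip 5pt

In particular, if $\Lambda>0$, every nonincreasing sequence with $\sum_k\alpha_k^2<\infty$ fails on
some problem, while every small constant stepsize succeeds.

Tuning a constant stepsize does not remove the exponential cost. Let $K(\alpha,\epsilon)$ be the
smallest $k$ such that $\E[\Delta_k]\le\epsilon\Delta_0$ for all functions, stochastic gradients and
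initial points satisfying Assumptions \ref{H1}, \ref{H2} and \ref{H3}, when $\alpha_k=\alpha$. We set
$K(\alpha,\epsilon)=\infty$ if there is no such $k$.

\begin{cor}\label{cor:tuning}
Fix $\kappa$ and $\cP$ with $\Lambda>0$. There are $c_1,c_2,\epsilon_0>0$ such that, for all
sufficiently large $L/\mu$ and all $\epsilon\in(0,\epsilon_0]$,
$$
e^{c_1L/\mu}\le\inf_{\alpha>0}K(\alpha,\epsilon)\le e^{c_2L/\mu}\ln(1/\epsilon).
$$
\end{cor}

{\bf Proof.}
Apply Theorem \ref{thm:lower} with $B=\Lambda/2$, and let $\epsilon_0=\delta/3$. If
$\alpha L\ge2\kappa$, TRish with exact gradients never decreases $F(x)=\frac12Lx^2$, so
$K(\alpha,\epsilon)=\infty$. Otherwise $\alpha\mu<2\kappa\mu/L$. For large $L/\mu$, we have
$\alpha\mu\le\bar\tau$ and $L\ge C\mu$. Then \eqref{eq:lower} gives
$\E[\Delta_k]\ge\frac12\delta\Delta_0$ for all $k\le\frac12\exp(BL/(2\kappa\mu))$, which proves the
lower bound. The upper bound follows from Item 1 of Theorem \ref{thm:upper} with the largest stepsize
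allowed there. $\Box$
\vskip 5pt

Under the same assumptions, SG with stepsize $1/(LM)$ needs only $O(M(L/\mu)\ln(1/\epsilon))$
iterations, by the Descent Lemma.

\section{The value of the exponent}\label{sec4}
\subsection{Strong growth}
We first locate the threshold at which the barrier appears, and compute its size for large noise. Let
$$
M_*=1+\left(\frac{\kappa+1}{\kappa-1}\right)^2,\qquad
z=\frac{\kappa\ln\kappa}{\kappa-1}-1>0,\qquad c_\kappa=e^z-1-z .
$$

\begin{thm}\label{thm:value}
Let $\cP$ be defined by \eqref{eq:growth}.
\begin{enumerate}
\item $\Lambda>0$ if and only if $M>M_*$. If $M<M_*$, then $\inf_{m\ge0,\,P\in\cP}\E_P[Y_m]>0$.
\item For fixed $\kappa$, $\Lambda=\frac12c_\kappa\ln M+O(1)$ as $M\to\infty$.
\end{enumerate}
\end{thm}

{\bf Proof.}
1. Let $\varphi(t)=\omega(|t|)t$, which is odd, continuous and nondecreasing. We claim that every
square integrable real random variable $X$ satisfies
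\begin{equation}\label{eq:claim}
\E[\varphi(X)]=0\quad\Longrightarrow\quad\E[X]\le\sqrt{\E[X^2]/M_*}.
\end{equation}

Suppose first that $X$ takes two values, $t>0$ and $-s<0$. Write $a=\varphi(t)$, $b=\varphi(s)$,
$t=ua$ and $s=u'b$, with $u,u'\in[1,\kappa]$. The two values have probabilities $b/(a+b)$ and
$a/(a+b)$, so
$$
\E[X]=\frac{ab(u-u')}{a+b},\qquad\sqrt{{\rm Var}(X)}=\frac{\sqrt{ab}\,(ua+u'b)}{a+b}.
$$
If $\E[X]>0$, then $u>u'$. Hence $t>s$ and $a\ge b$, which gives
$ua+u'b\ge\frac12(u+u')(a+b)\ge(u+u')\sqrt{ab}$. Therefore
$\E[X]/\sqrt{{\rm Var}(X)}\le(u-u')/(u+u')\le(\kappa-1)/(\kappa+1)$, which is \eqref{eq:claim}.

In general, the law of $X$ is a mixture of the point mass at $0$ and of such two-point laws. The
mixing measure on $t,s>0$ is
$(\varphi(t)+\varphi(s))\,\Prob(X\in dt)\,\Prob(-X\in ds)/\E[\varphi(X)^+]$. So \eqref{eq:claim}
follows from the concavity of the square root.

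Now suppose that $\E_P[Y_m]\le0$, with $m>0$. Let $X=\pm m\rho$, with the sign drawn so that the
conditional mean of $X$ given $(\xi,\zeta)$ is $m\xi$. Then $\E[X]=m$, ${\rm Var}(X)\le(M-1)m^2$ and
$\E[\varphi(X)]=m\,\E_P[Y_m]\le0$. Choose $t_0\ge0$ with $\E[\varphi(X+t_0)]=0$. Applying
\eqref{eq:claim} to $X+t_0$ gives
$$
(M_*-1)(m+t_0)^2\le{\rm Var}(X)\le(M-1)m^2 .
$$
Thus $M\ge M_*$. If $\E_P[Y_m]<0$, then $t_0>0$ and $M>M_*$.

By Lemma \ref{lem:h}, $\Lambda=0$ for $M\le M_*$. For $M<M_*$, the function $\E_P[Y_m]$ is positive
and continuous on the compact set $[0,2\kappa]\times\cP$. It is at least $1/(2\kappa)$ for
$m\ge2\kappa$ by \eqref{eq:mean}, so its infimum is positive.

Conversely, let $X=\kappa$ with probability $p$ and $X=-1$ otherwise. As $p\uparrow1/2$, we have
$\E[X]\to(\kappa-1)/2$ and $\E[X^2]/\E[X]^2\to M_*$. If $M>M_*$, take $p<1/2$ close to $1/2$, and set
$m=\E[X]$ and $(\xi,\zeta)=(X/m,0)$. This law belongs to $\cP$ and has $\E[Y_m]=(2p-1)/m<0$. Hence
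$\Lambda>0$.

2. By the definition of $z$, the line $u\mapsto e^{-z}(1+z+u)$ is tangent to $e^u$ at $u_-=-z<0$, and
to $e^{u/\kappa}$ at $u_+=\kappa(\ln\kappa-z)>0$. Since $Y_m\ge\min\{\xi,\xi/\kappa\}$, every
$P\in\cP$ satisfies
\begin{equation}\label{eq:tangent}
\E_P[e^{c_\kappa Y_m}]\ge e^{-z}(1+z+c_\kappa)=1 .
\end{equation}
Hence $h(m)\le c_\kappa/m^2$. Together with Lemma \ref{lem:h}, this gives
$$
2\Lambda\le\int_0^{(\kappa-1)^2}\min\left\{\tfrac12(\kappa-1)^2M,\ c_\kappa/s\right\}ds
=c_\kappa\ln M+O(1).
$$

The line equals $1$ at $c_\kappa$ and exceeds $1$ at $u_+$, so $u_-<c_\kappa<u_+$. Thus there is a
variable $\xi$ with mean one and values $u_\pm/c_\kappa$. Let $\zeta=0$ when $\xi<0$, and
$\zeta=\kappa/m$ when $\xi>0$. Suppose that $M\ge2\E[\xi^2]$ and
$2\kappa^2/M\le m^2\le(c_\kappa/z)^2$. Then this law belongs to $\cP$, and
$Y_m=\min\{\xi,\xi/\kappa\}$, so equality holds in \eqref{eq:tangent}. By the strict monotonicity of
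$\Gamma$, we get $h(m)=c_\kappa/m^2$ in this range. Integrating gives
$2\Lambda\ge c_\kappa\ln M-O(1)$. $\Box$
\vskip 5pt

Without the PL condition, the same threshold decides whether the method converges at all.

\begin{thm}\label{thm:general}
Let $\cP$ be defined by \eqref{eq:growth}, and let $\alpha_k=\alpha$.
\begin{enumerate}
\item If $M<M_*$, there is $d>0$, depending only on $\kappa$ and $M$, such that Assumptions \ref{H1}
and \ref{H3} and $\alpha\le d/(\gamma_1LM)$ imply
$$
\E\left[\frac1K\sum_{k=0}^{K-1}\|\nabla F(x_k)\|^2\right]\le\frac{2\Delta_0}{d\alpha\gamma_1K}.
$$
If Assumption \ref{H2} also holds, then $\E[\Delta_k]\le(1-d\alpha\gamma_1\mu)^k\Delta_0$.
\item If $M>M_*$, there is a problem \eqref{eq:problem} on $\R$ with convex $F$, satisfying Assumptions
\ref{H1} and \ref{H3}, such that $\inf_{\alpha>0}\inf_k\E[\|\nabla F(x_k)\|^2]>0$.
\end{enumerate}
\end{thm}

{\bf Proof.}
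1. Let $d$ be the infimum in Theorem \ref{thm:value}. By \eqref{eq:descent},
$\Ek[\Delta_{k+1}]\le\Delta_k-\frac12d\alpha m_k^2$, and both claims follow.

2. Take $p<1/2$ rational and $m=p\kappa-(1-p)$, as in the converse part of the proof of Theorem
\ref{thm:value}. Let $F(x)=\frac12x^2$ for $|x|\le m$, and $F(x)=m|x|-\frac12m^2$ otherwise. Let a
fraction $p$ of the components equal $\kappa F/m$, let the others equal $-F/m$, and sample one
component per iteration. On $[m,\infty)$, the iterate decreases by $\alpha$ with probability $p$ and
increases by $\alpha$ otherwise. Starting from $x_0=m$, it never leaves this half-line with
probability $(1-2p)/(1-p)$. Hence $\E[m_k^2]\ge m^2(1-2p)/(1-p)$ for all $k$ and $\alpha$. $\Box$
\vskip 5pt

The condition $M<M_*$ reads $(\gamma_1-\gamma_2)\sqrt{M-1}<\gamma_1+\gamma_2$. It is weaker than the
conditions of \cite{BMR} and \cite{CSS}, and it holds for every ratio when $M\le2$.

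\subsection{TRish with adaptive sampling}
The experiments in \cite{BMR} use $\theta=0.9$ and $\nu=5.84$, together with twelve pairs
$(\gamma_1,\gamma_2)$. Three pairs have $\kappa\le4$ and nine have $\kappa\ge8$. These two groups lie
on opposite sides of the threshold.

\begin{cor}\label{cor:tests}
Let $\cP$ be defined by \eqref{eq:tests}, with $\theta=0.9$ and $\nu=5.84$. If $\kappa\le6.7$, then
$\Lambda=0$, and the bounds in Item 1 of Theorem \ref{thm:general} hold with some $d>0$. If
$\kappa\ge8$, then $\Lambda>0$.
\end{cor}

{\bf Proof.}
We have $\E[\xi^-]=\frac12(\E|\xi|-1)\le\frac12(\sqrt{1+\theta^2}-1)<0.173$. For $\kappa\le6.7$, it
follows that
$$
\E[Y_m]\ge\E[\xi^+]/\kappa-\E[\xi^-]\ge(1-0.173(\kappa-1))/\kappa>0.
$$
We take this lower bound as $d$ and argue as in Theorem \ref{thm:general}.

For $\kappa\ge8$, let $(\xi,\zeta)=(-0.8,0)$ with probability $0.2$, and $(\xi,\zeta)=(1.45,6.4)$ with
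probability $0.8$. Then $\E[\xi]=1$, $\E[(\xi-1)^2]=0.81$ and $\E[\zeta^2]=32.768<\nu^2$. For
$m=5/4$, we have $\omega(m\rho)=1$ at the first point and $\omega(m\rho)\le1/8$ at the second. Hence
$\E[Y_m]\le-0.16+0.145<0$, and Lemma \ref{lem:h} applies. $\Box$
\vskip 5pt

Thus, under the exact tests and the PL condition, all twelve pairs converge for small constant
stepsizes, and nine of them have worst-case complexity exponential in $L/\mu$. This statement concerns
\eqref{eq:tests}. It makes no claim on the sample approximations of the tests that are implemented in
\cite{BMR}, nor on the data sets used there.

\section{Conclusions}\label{sec5}
Under the strong growth and PL conditions, and for small constant stepsizes, the ratio
$\gamma_1/\gamma_2$ affects the speed of TRish but not its convergence. Beyond a sharp threshold, the
normalization can create a barrier of height up to $\Lambda/(\gamma_1\mu)$. This number gives both the
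exponent of the worst-case running time and the critical constant for logarithmic stepsizes.

Our lower bound attains $\Lambda$ as a supremum over condition numbers, and we have not determined the
best exponent for a fixed value of $L/\mu$. The boundary cases $\ell=\Lambda$ in Theorem
\ref{thm:schedule} and $M=M_*$ in Theorem \ref{thm:general} are also left open.

\end{document}
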